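# An Exact Solution of Townsend's Model with Noisy Price Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Marcet and Sargent's version of Townsend's model, shocks to rental rates keep each industry's price from revealing its information. We ask what law of motion results when firms condition on their entire histories. With a positively autocorrelated common shock and any positive amount of noise, there is exactly one symmetric stationary linear equilibrium with summable decision rules. It is generated by a root of an explicit cubic, whose coefficients are fixed by one monotone scalar equation. The cubic is irreducible, so the equilibrium is not a finite ARMA process. The same results hold for a continuum of industries that observe the average price with error.

## I. Introduction

This paper solves exactly two versions of Townsend's (1983) model of "forecasting the forecasts of others." The first is the two-industry version with which Marcet and Sargent (1989) illustrate their theory of least-squares learning. They compute equilibria in which firms fit first-order vector autoregressions, and they remark that no finite autoregression is long enough. They conjecture that finite autoregressive moving average (ARMA) processes would deliver exactly the equilibrium in which firms condition on infinite histories.

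In their version, each industry's investment is disturbed by a rental rate that the other industry does not see. Without these shocks, prices reveal private signals and the equilibrium is a low-order ARMA process (Kasa 2000; Pearlman and Sargent 2005). With them, the regress of forecasts does not terminate. For related models with noisy prices, the best available results say that no finite state vector exists, and equilibria are then approximated numerically.¹

We ask what kind of function the infinite regress adds up to. The answer is an algebraic function of degree three. We exhibit the cubic and use it to prove existence and uniqueness among symmetric stationary linear equilibria with summable decision rules. We require a positively autocorrelated common shock, but the noise can have any positive variance and adjustment costs can be of any positive size. The same cubic solves Townsend's own version, in which firms see an economywide average price with error. We know of no earlier exact solution of either model.²

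Section II states the main proposition for a class of signal extraction problems. Section III maps both versions into that class and shows that the ARMA conjecture fails for the symmetric equilibrium. Section IV uses the solution to describe the continuum of autoregressive roots in the two-industry equilibrium, and to locate a sharp threshold for the use of the other industry's information near a unit root. The Appendix contains the remaining proofs.

> ¹ See Makarov and Rytchkov (2012) and Huo and Takayama (2024). The closest paper is Chahrour and Jurado (2024), who prove that the state vector of Townsend's original model is infinite-dimensional and propose a numerical method. Sargent (1991) pursued the ARMA suggestion computationally.
>
> ² Frequency-domain treatments of such models go back to Futia (1981) and Kasa (2000). Removing the publicly known component of a signal is a standard step (e.g., Vives 1993). The idea of lemma 3, that an expression meromorphic on both sides of a contour must be rational, is that of Tutte's invariants. The threefold symmetry is the one found in Kreweras's lattice walks. See Bousquet-Mélou (2005) and Bernardi, Bousquet-Mélou, and Raschel (2021).

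## II. The Model and a Representation Proposition

A hidden state follows $\theta_t=\rho\theta_{t-1}+v_t$. An agent observes the histories of

$$
u_t=\theta_t+\epsilon_t,\qquad x_t=D(L)(\theta_t+\tilde\epsilon_t)+\eta_t+(1-\lambda L)e_t. \tag{1}
$$

Here $L$ is the lag operator, and $v,\epsilon,\tilde\epsilon,\eta,e$ are mutually orthogonal white noises with variances $1/h,\ 1,\ \alpha,\ s_0,\ s_1$. The function $D$ belongs to $\mathcal W$, the space of power series with real, absolutely summable coefficients. The linear least-squares projection of $\theta_t$ on current and past observations is

$$
m_t=F(L)u_t+G(L)x_t .
$$

We write $F=\Phi(D)$ and $P=E(\theta_t-m_t)^2$.

The signal $x_t$ is extracted from other agents' prices. Those agents act on their own estimates, with a strength measured by a parameter $\kappa$, and so $D$ depends on $F$.

**DEFINITION.** An *equilibrium filter* is an $F\in\mathcal W$ such that

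$$
F=\Phi(D),\qquad D(z)=1-\lambda z-\kappa zF(z). \tag{2}
$$

**ASSUMPTION 1.** The parameters satisfy $0<\rho<1$, $h>0$, $0<\lambda<1$, $0<\kappa<1-\lambda$, $0\le\alpha\le1$, and $s_0,s_1\ge0$. In addition, $s_0+s_1>0$ and $\alpha+s_1>0$.

For any function $f$, let $\bar f(z)=f(1/z)$. Subscripts $+$ and $-$ denote values at $z=1$ and $z=-1$. Define

$$
\phi=1-\rho z,\qquad \ell=1-\lambda z,\qquad \omega=1+h\phi\bar\phi,\qquad s=s_0+s_1\ell\bar\ell .
$$

On the unit circle, $\omega$ ranges over $[\omega_+,\omega_-]$, and $\omega_+>1$. A polynomial in $z$ and $1/z$ that equals its own bar is a polynomial in $\omega$.

Let $P_A$ be the positive zero of

$$
\gamma^2=1-[1+h(1-\rho^2)]P-h\rho^2P^2. \tag{3}
$$

It is the mean squared error of an agent who sees only the history of $u$. For a trial value $P\in(0,P_A)$, take $\gamma>0$ and define

$$
k=\kappa^2\gamma^2,\qquad H=1-\frac{h\rho P\phi}{z},\qquad R=\omega\ell-\kappa zH,\qquad q=(1+\alpha\omega)R\bar R=\sum_{n=0}^4q_n\omega^n .
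$$

At $z=1$ and at $z=-1$, consider the equation

$$
g^2\left[s\omega+\frac{q}{(\omega-g)^2}\right]=k. \tag{4}
$$

At $z=1$ it has a unique root $g_+\in(0,\omega_+)$, and at $z=-1$ a unique root $g_-<0$. In both cases the left side rises from zero to infinity with $|g|$. Put

$$
\tau_\pm(P)=\frac{s_\pm g_\pm^2+2k/g_\pm+q_1}{\omega_\pm}. \tag{5}
$$

**PROPOSITION 1.** Let assumption 1 hold.

i) There is exactly one equilibrium filter. The function $\tau_--\tau_+$ is strictly increasing on $(0,P_A)$, and the equilibrium mean squared error $P$ is its zero. Let $\tau$ be the common value of $\tau_+$ and $\tau_-$ there.

ii) The function $g(z)=\kappa zG(z)$ satisfies

$$
s\,g^3-Ug^2+Vg-k=0, \tag{6}
$$

where

$$
U=s\omega+q_4\omega^2+q_3\omega+q_2+\tau,\qquad V=\tau\omega-q_1 .
$$

The rest of the equilibrium is $D=R/(\omega-g)$ and $F=(\ell-D)/(\kappa z)$.

iii) The functions $F$ and $G$ are analytic on a neighborhood of the closed unit disk. On that disk, $D\ne0$ and $|g|<1$. For $|z|=1$, the roots of (6) are $g$, $\bar g$, and a real number $y(z)>\omega$. Thus $g$ is the branch singled out by $g=\sqrt k\,z/\Delta$, where $\Delta\bar\Delta=sy$, $\Delta(0)>0$, and $\Delta$ is analytic and zero-free on the closed disk.

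iv) The cubic (6) is irreducible over the rational functions of $z$. Hence $F$, $G$, and $D$ are algebraic of degree exactly three.

Statement i reduces an infinite-dimensional fixed point problem to a bisection on an interval. Once $P$ is known, statement ii gives the whole equilibrium in radicals. Statement iii supplies the invertibility needed to recover $x_t$ from observed prices. It also excludes the zeros inside the unit circle that produce "confounding dynamics" in other models (Rondina and Walker 2021). Statement iv says that the cubic never degenerates under assumption 1.

## III. Two Versions of Townsend's Model

In Marcet and Sargent's version there are two industries, $j=1,2$, and $j'$ denotes the industry other than $j$. Demand is

$$
p_{jt}=-AfK_{jt}+u_{jt},\qquad u_{jt}=\theta_t+\epsilon_{jt},
$$

with units chosen so that $E\epsilon_{jt}^2=1$. Each industry has $N$ firms with adjustment cost parameter $d$ and discount factor $b\in(0,1]$. The constants $A,f,N,d$ are positive. The rental rates $w_{jt}$ are white noises with a common variance, and all the noises are mutually orthogonal. Let $E_{jt}$ denote projection on the history of $(K_j,p_j,p_{j'})$ through date $t$.

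Put $X_{jt}=AfK_{jt}$, $c=Af^2N/d$, and $\eta_{j,t+1}=AfNw_{jt}/d$. In recursive form, the Euler equation behind their equations (16)–(18) is

$$
X_{j,t+1}=X_{jt}+I_{jt}-\eta_{j,t+1},\qquad I_{jt}=bE_{jt}(I_{j,t+1}+cp_{j,t+1}). \tag{7}
$$

In the second version, there is a continuum of industries whose $\epsilon_{jt}$ average to zero, and there are no rental shocks. Firms project on the histories of $u_j$ and of $\tilde p_t$, the average price plus a white noise $e_t$ orthogonal to the other shocks.

**DEFINITION.** A *symmetric equilibrium* is a solution of (7) with two properties. All variables are time-invariant, square-summable moving averages of current and past values of the shocks $v,\epsilon,\eta,e$. In every industry, planned capital $X_{jt}+I_{jt}$ is the same absolutely summable distributed lag of that industry's observables.

**PROPOSITION 2.** Let $0<\rho<1$ and $h>0$. Let $\operatorname{var}(w)>0$ in the first version and $\operatorname{var}(e)>0$ in the second. Define $\lambda\in(0,1)$ and $\kappa$ by

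$$
(1-\lambda)(1-b\lambda)=bc\lambda,\qquad \kappa=\frac{\rho(1-\lambda)(1-b\lambda)}{1-b\lambda\rho}.
$$

i) The first version has exactly one symmetric equilibrium. It is given by proposition 1 with $(\alpha,s_0,s_1)=(1,\operatorname{var}\eta,0)$, through

$$
\ell(L)p_{jt}=x_{jt}-g(L)x_{j't},\qquad x_{jt}=D(L)u_{jt}+\eta_{jt}. \tag{8}
$$

ii) The second version has exactly one symmetric equilibrium. It is given by proposition 1 with $(\alpha,s_0,s_1)=(0,0,\operatorname{var}e)$, through

$$
\ell(L)\tilde p_t=[1-g(L)]x_t,\qquad x_t=D(L)\theta_t+\ell(L)e_t. \tag{9}
$$

iii) In neither equilibrium do a firm's observables follow a finite vector ARMA process.

*Proof.* Since $\rho(1-b\lambda)<1-b\lambda\rho$, we have $\kappa<1-\lambda$, and assumption 1 holds. Let $m_{jt}=E_{jt}\theta_t$ and $\zeta_{jt}=(1-\lambda)X_{jt}+I_{jt}-\kappa m_{jt}$. Substitution turns (7) into $\zeta_{jt}=b\lambda E_{jt}\zeta_{j,t+1}$, whose only stationary solution is zero. So (7) is equivalent to

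$$
\ell(L)p_{jt}=\ell(L)u_{jt}-\kappa m_{j,t-1}+\eta_{jt}. \tag{10}
$$

Take a symmetric equilibrium of the first version. Then $m_j=F(L)u_j+J_1(L)p_j+J_2(L)p_{j'}$ with $F,J_1,J_2\in\mathcal W$. Put $D=\ell-\kappa zF$ and define $x_j$ as in (8). Equation (10) becomes $J(L)p=x$ for a $2\times2$ matrix $J$ with entries in $\mathcal W$.

Let $\Psi$ be the response of $p$ to $\eta$, which is one-sided and square summable. Then $J\Psi$ is the identity. Since $x$ has a bounded spectral density, $p=\Psi(L)x$. Hence the histories of $p$ and $x$ span the same space.

Firm $j$ therefore projects on the history of $(u_j,x_{j'},\eta_j)$. The process $\eta_j$ is orthogonal to $\theta$, $u_j$, and $x_{j'}$, so $m_j=\Phi(D)(L)u_j+G(L)x_{j'}$. The spectral density of $(u_j,x_1,x_2)$ is nonsingular. We may thus compare coefficients on $u_j$ in the two expressions for $m_j$, which gives $F=\Phi(D)$. Now (10) gives (8).

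Conversely, define prices by (8). Because $|g|<1$ on the closed disk, $x_j=(1-g^2)^{-1}\ell\,(p_j+gp_{j'})$ is a summable distributed lag of prices. So $F(L)u_j+G(L)x_{j'}$ is the firm's projection of $\theta$, and (10) holds. This proves i.

In the second version, $m_j=F(L)u_j+J(L)\tilde p$. Averaging (10) gives $[\ell(L)+\kappa LJ(L)]\tilde p=x$. The same argument applies, with the response of $\tilde p$ to $e$, divided by $\ell$, in place of $\Psi$. This proves ii.

In both versions, the cross spectrum of the observed average price with $u_j$ is a nonzero rational multiple of $(1-g)D=R(1-g)/(\omega-g)$. If this were rational, $g$ would be rational, contrary to proposition 1. Q.E.D.

For the second version, statement iii recovers the infinite dimensionality found by Chahrour and Jurado (2024). For the first, it shows that ARMA forecasting cannot reproduce the symmetric equilibrium exactly at any of the parameter settings that Marcet and Sargent report.

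Table 1 gives the mean squared error in estimating $\theta_t$ at the first four of those settings. They have $N=A=f=b=d=1$ and $E\theta_t^2=2$. The "exact" column solves $\tau_+=\tau_-$ numerically. The last column is the $(2,2)$ element of Marcet and Sargent's matrix $\beta$ divided by $\rho$.³

**TABLE 1. Mean Squared Error in Estimating $\theta_t$**

| Their table | $\rho$ | var($w$) | Both $u$ histories seen | Exact equilibrium | Own $u$ history only | First-order autoregression |
|---|---|---|---|---|---|---|
| 1 | .80 | 1 | .325 | .427 | .512 | .566 |
| 2 | .80 | .1 | .325 | .345 | .512 | .431 |
| 3 | .95 | 1 | .220 | .295 | .330 | .563 |
| 4 | .95 | .1 | .220 | .238 | .330 | .378 |

The first-order equilibria are far from the exact ones. In three of the four cases, a firm would estimate $\theta_t$ better by ignoring the other industry and remembering its own past.

> ³ Among the regressors $(K_{jt},u_{jt},p_{j't})$, the shock $\epsilon_{jt}$ enters only $u_{jt}$. The coefficient on $u_{jt}$ in the projection of $\theta_t$ therefore equals the mean squared error of that projection.

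## IV. Extensions

We describe two further uses of the cubic in the two-industry model, where $s=\operatorname{var}\eta$ is a constant. The first shows what replaces the finitely many roots of an ARMA process. Write $g(z)=\sum_{n\ge1}g_nz^n$ and define

$$
B=\frac Us-g,\qquad \Theta=B^2-\frac{4k}{sg}.
$$

**PROPOSITION 3.** In the two-industry equilibrium of proposition 2, $\Theta$ has exactly four zeros in $0<|z|\le1$, counting multiplicity. They satisfy $0<z_1<z_2\le z_3<z_4<1$, and

$$
g_n=\frac1{2\pi}\left(\int_{z_3}^{z_4}-\int_{z_1}^{z_2}\right)z^{n-1}\sqrt{-\Theta(z)}\,dz .
$$

In particular, $g_n\sim Cn^{-3/2}z_4^{\,n}$ for some $C>0$.

A firm's weights on the other industry's past signals are thus a signed mixture of geometric lags whose decay rates fill two intervals.

The second use concerns nearly permanent common shocks. In the estimate $m_j=F(L)u_j+G(L)x_{j'}$, the weights on own demand shocks sum to $F(1)$. The weights on the other industry's demand shocks sum to $G(1)D(1)$.

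**PROPOSITION 4.** In the two-industry equilibrium of proposition 2, let $\rho\uparrow1$ with $h$ and all other primitives fixed. Then $k$ converges to a limit $k_\infty(s)$, and

$$
\lim G(1)D(1)=1-\lim F(1)=\frac1{1-\lambda}\sqrt{\frac{\max\{k_\infty(s)-s,\,0\}}2}.
$$

There is an $s^*\in(0,(1-\lambda)^2]$ such that this limit is positive for $s<s^*$ and zero for $s>s^*$.

In the limit, then, a finite amount of rental noise drives the long-run weight on the other industry's demand exactly to zero.

Two matters remain open. We have not excluded asymmetric equilibria. Nor have we shown that least-squares learning with longer and longer autoregressions approaches the equilibrium found here. Proposition 1 supplies the explicit target for such a study.

## Appendix

Let $\mu\in(0,\rho)$ be the zero of $\omega$ in the unit disk, so that $z\omega=h\rho(z-\mu)(1/\mu-z)$. Direct expansion gives

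$$
H\bar H=\gamma^2+P(1+h\rho^2P)\,\omega. \tag{A1}
$$

Hence $\gamma^2=H(\mu)H(1/\mu)$ and $q_0=k$. The factor $H(\mu)$ vanishes at $P=P_A=1-\mu/\rho$.

For $0<P\le P_A$, equation (3) gives $hP(1-\rho^2)<1$. It follows that $0<H_+<1<H_-$ and $R_\pm>0$. By (A1), $\gamma<H_\pm$.

Write $R\bar R=\sum_{n=0}^3r_n\omega^n$. Another expansion gives

$$
r_3=\frac{\lambda}{h\rho},\qquad r_3\omega+r_2=\ell\bar\ell+\kappa\left[\frac1{h\rho}+(\rho+\lambda)P\right],\qquad q_4=\alpha r_3,\qquad q_3=r_3+\alpha r_2. \tag{A2}
$$

Also, $ds/d\omega=s_1r_3$.

For any $D\in\mathcal W$, put $M=(1+\alpha\omega)D\bar D+s\omega$, which is positive on the circle. By the Wiener–Lévy theorem, $\log M$ has an absolutely convergent Fourier series. Exponentiating its one-sided part gives $M=\Delta\bar\Delta$ with $\Delta,1/\Delta\in\mathcal W$ and $\Delta(0)>0$. Let $\delta=D(\mu)/\Delta(\mu)$.

**LEMMA 1.** For any $D\in\mathcal W$, the system

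$$
G=\frac{\gamma}{\Delta},\qquad \omega F+GD=H,\qquad \gamma=\delta H(1/\mu) \tag{A3}
$$

has exactly one solution with $P,\gamma$ real and $F,G$ analytic in the disk. It gives the projection coefficients and their mean squared error, and $\gamma$ satisfies (3). Moreover, $0<P\le P_A$, every coefficient of $F$ is at most $P$ in absolute value, and $\Phi:\mathcal W\to\mathcal W$ is continuously differentiable.

*Proof.* The spectral density of $(u,x)$ is bounded and uniformly positive definite, so the projection has unique square-summable coefficients. Let $\xi_t=\theta_t-m_t$. Orthogonality gives

$$
F_n=-E\xi_t\epsilon_{t-n}=E\xi_t\theta_{t-n}=E\xi_t\xi_{t-n},\qquad n\ge0 .
$$

Thus $F(0)=P$ and $|F_n|\le P$.

The cross-covariance generating functions of $\xi$ with $u$ and with $x$ are

$$
Y_1=\frac{1-F-GD}{h\phi\bar\phi}-F,\qquad Y_2=\bar D\,(Y_1+F-\alpha GD)-sG .
$$

By orthogonality, they contain only negative powers of $z$.

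In the identity $h\phi\bar\phi Y_1=1-\omega F-GD$, the left side has no positive powers and vanishes at $z=1/\rho$. The only negative power on the right is $h\rho P/z$. Both sides therefore equal $h\rho P\phi/z=1-H$. This is the second equation of (A3), and it also gives $\omega Y_1=1+Y_1-H$.

Multiplying $Y_2$ by $\omega$ now yields

$$
\omega Y_2=\bar D(1+Y_1)-MG .
$$

So $MG$ has no positive powers, and neither has $\Delta G=MG/\bar\Delta$. Hence $\Delta G$ is a constant $\gamma$. Replace $MG$ by $\gamma\bar\Delta$ and evaluate at $z=1/\mu$, where $\omega=0$ and $1+Y_1=H$. This gives the third equation of (A3).

For any solution of (A3), the second equation at $z=\mu$ gives $\gamma\delta=H(\mu)$. Hence $\gamma^2=H(\mu)H(1/\mu)$, which is (3). Also $H(\mu)=\delta^2H(1/\mu)$, which is

$$
P=\frac{1-\delta^2}{h\rho\,[\,1/\mu-\rho+\delta^2(\rho-\mu)\,]}. \tag{A4}
$$

So $P$, $\gamma$, $G$, and $F$ are determined in turn. Since $|D|<|\Delta|$ on the circle, $|\delta|<1$, and (A4) gives $0<P\le P_A$.

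Each step of this construction is a smooth operation on absolutely summable series. The last step divides by $z\omega$, and $f\mapsto[f-f(\mu)]/(z-\mu)$ is a bounded operator on $\mathcal W$. Q.E.D.

At an equilibrium filter, with $g=\kappa zG$, equations (2) and (A3) give

$$
(\omega-g)D=R. \tag{A5}
$$

On the circle it follows that

$$
Mg\bar g=k,\qquad (M-s\omega)(\omega-g)(\omega-\bar g)=q. \tag{A6}
$$

**LEMMA 2.** For $0<P\le P_A$, $R$ has exactly one zero $z_0$ in the closed disk. It is simple, and $0<z_0\le\rho(1-P)$. At an equilibrium filter, $D$ has no zeros in the closed disk, $\gamma>0$, and $P<P_A$.

*Proof.* The cubic polynomial $zR$ equals $-h\rho$ at zero and has leading coefficient $h\rho\lambda>0$. Let $\nu=\rho(1-P)$, so that $\mu\le\nu<1$. Then $H(\nu)=\omega(\nu)\ge0$, and

$$
R(\nu)=\omega(\nu)[1-(\lambda+\kappa)\nu]\ge0 .
$$

Also $R(1)>0>R(1/\lambda)$, because $H(1/\lambda)>H_+>0$. The three zeros therefore lie in $(0,\nu]$, $(1,1/\lambda)$, and $(1/\lambda,\infty)$.

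By (A5) and $D(0)=1$, the only possible zero of $D$ in the closed disk is $z_0$. But lemma 1 gives $F(z_0)\le P/(1-z_0)<1$, so $D(z_0)>1-(\lambda+\kappa)z_0>0$. Hence $D$ has no zeros there, and $\delta>0$. Since $H(1/\mu)>1$, equations (A3) and (A4) give $\gamma>0$ and $P<P_A$. Q.E.D.

**LEMMA 3.** At an equilibrium filter, (6) holds with $\tau=\tau_+(P)=\tau_-(P)$. On the circle, its roots are $g$, $\bar g$, and $M/s$.

*Proof.* On the circle, define $U$ and $V$ by

$$
C(y)=(y-g)(y-\bar g)(sy-M)=sy^3-Uy^2+Vy-k .
$$

The constant term is $-k$ by (A6). The coefficients are

$$
U=s(g+\bar g)+M,\qquad V=sg\bar g+M(g+\bar g). \tag{A7}
$$

We have $C(g)=0$, and (A6) gives $C(\omega)=-q$. Solving these two linear equations for $U$ and $V$ eliminates $\bar g$ and $M$:

$$
\omega U=s\omega(\omega+g)+\frac kg+\frac q{\omega-g},\qquad V=\omega U-s\omega^2+\frac{k-q}{\omega}. \tag{A8}
$$

Now $q/(\omega-g)=(1+\alpha\omega)\bar RD$ and $k/g=\sqrt k\,\Delta/z$. So the right side of the first equation extends analytically to the punctured disk, with a pole of order at most three at zero. The left side is unchanged when $z$ is replaced by $1/z$. Its Fourier series therefore contains only the powers $z^{-3},\dots,z^3$, and it is a polynomial in $\omega$.

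At $z=\mu$, this polynomial equals $(k-q_0)/g(\mu)=0$. Thus $U$ is itself a polynomial in $\omega$.

As $z\to0$, $g$ is of exact order $z$ and $\omega$ is of exact order $1/z$. So (A8) gives $U=s\omega+q/\omega^2+O(1)$. Hence $U$ has the form stated in (6) for some constant $\tau$, and (A8) then gives $V=\tau\omega-q_1$.

At $z=\pm1$, $g$ is real and has the sign of $z$, and $\omega-g=R/D>0$. By (A6), $g(\pm1)$ are the roots $g_\pm$ of (4). By (A7), $V=sg^2+2k/g$ at these points. This says that $\tau=\tau_\pm(P)$. Q.E.D.

**LEMMA 4.** For every $P\in(0,P_A)$, whether or not it belongs to an equilibrium, $|g_\pm|<1$ and

$$
\frac{d(\tau_--\tau_+)}{dP}>\frac{2\kappa h\rho}{\omega_-}.
$$

*Proof.* Work at $z=\pm1$ with $g=g_\pm$, and define $D_\pm=R/(\omega-g)>0$. By (4),

$$
|gD|<\kappa\gamma<\kappa\min\{1,H\}.
$$

Since $\omega(D-\ell)=gD-\kappa zH$, it follows that

$$
D_+<1-\lambda,\qquad D_->1+\lambda. \tag{A9}
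$$

So $|g_-|<1$. At $z=1$,

$$
(1-g)D=R-(\omega-1)D>\ell-\kappa H>0,
$$

so $g_+<1$.

The algebra leading to (A8) applies with $\bar g=g$ and $M=k/g^2$. It turns (5) into

$$
\tau_\pm+q_2=sg+\frac k{\omega g}+\frac q{\omega(\omega-g)}-q_4\omega^2-q_3\omega. \tag{A10}
$$

By (4), the right side is stationary in $g$. We may therefore hold $g$ fixed when differentiating. Let $k'=dk/dP<0$. From $\partial R/\partial P=\kappa h\rho\phi$ and (A2),

$$
\frac{d(\tau_\pm+q_2)}{dP}=\frac{k'}{\omega g}+2\kappa h\rho\,\phi D\left(\alpha+\frac1\omega\right)-\alpha\kappa(\rho+\lambda)\omega .
$$

Subtracting, and using $\omega_--\omega_+=4h\rho$, gives

$$
\begin{aligned}
\frac{d(\tau_--\tau_+)}{dP}={}&\frac{2\kappa h\rho(1+\rho)D_-}{\omega_-}+\frac{|k'|}{\omega_-|g_-|}+\frac{|k'|-2\kappa h\rho(1-\rho)g_+D_+}{\omega_+g_+}\\
&+2\alpha\kappa h\rho\,[(1+\rho)D_--(1-\rho)D_+-2(\rho+\lambda)] .
\end{aligned}
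$$

The first term exceeds the claimed bound, and the second is positive. The third is positive because $g_+D_+<\kappa$ and $|k'|>\kappa^2h(1-\rho^2)>2\kappa^2h\rho(1-\rho)$. The last bracket is positive by (A9). Q.E.D.

**LEMMA 5.** At an equilibrium filter, $M$ is increasing in $\omega\in[\omega_+,\omega_-]$, and $|g|<1$ on the closed disk.

*Proof.* By (A7) and lemma 4, $V_+>0$ and $V_-=|g_-|(s_-|g_-|-2M_-)<0$. Since $V=\tau\omega-q_1$, we have $\tau<0$.

On the circle, $M$ is a continuous function of $\omega$. It is a root of

$$
Q(y,\omega)=y^3-Uy^2+sVy-s^2k=(y-sg)(y-s\bar g)(y-M).
$$

Because $M>s\omega>s$, we have $Q_y(M,\omega)=|M-sg|^2>0$ wherever $|g|\le1$.

Let $s'=s_1r_3$. Differentiate the polynomial expressions for $U$ and $V$ in $\omega$, and then use (A6) and (A7). The result is

$$
\frac{Q_\omega(M,\omega)}M=-M\,[\,s+2q_4\omega+q_3-s'(g+\bar g-\omega)\,]-ss'|g|^2+s\tau .
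$$

By (A2), $2q_4\omega+q_3\ge r_3$. From $|g-\omega|^2\ge0$, we get

$$
g+\bar g-\omega\le\frac{|g|^2}{\omega}<\frac ks .
$$

Since $k<(1-\lambda)^2\le\ell\bar\ell$, we also have $s_1k\le s$. Hence $s'(g+\bar g-\omega)\le r_3$, and $Q_\omega(M,\omega)<0$.

By the implicit function theorem, $dM/d\omega>0$ wherever $|g|\le1$. So $|g|^2=k/M$, which starts from $g_+^2<1$ at $\omega_+$, decreases throughout the interval. The maximum principle extends the bound to the disk. Q.E.D.

### Proof of Proposition 1

*Uniqueness and statements ii and iii.* By lemmas 3 and 4, all equilibrium filters have the same $P$ and $\tau$, and hence the same cubic. By lemma 5, for $|z|=1$, $M/s$ is the only root of modulus greater than one. This determines $M$, and then $\Delta$, $g$, $D$, and $F$.

That root is simple, so $M$ is analytic near the circle. Therefore $\Delta$ and $g$ extend analytically across the circle. So do $D$ and $F$, since $\omega-g\ne0$ there. The remaining assertions of ii and iii are in lemmas 2, 3, and 5.

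*Existence.* We vary $\kappa$ and hold the other parameters of assumption 1 fixed. At $\kappa=0$, the map $F\mapsto F-\Phi(\ell-\kappa zF)$ has a zero and its derivative is the identity. By the implicit function theorem, equilibrium filters exist for small $\kappa>0$. Let $\kappa^*\le1-\lambda$ be the largest number such that they exist for all $\kappa\in(0,\kappa^*)$. Suppose that $\kappa^*<1-\lambda$.

For $\kappa<\kappa^*$ and $z=e^{i\psi}$,

$$
\operatorname{Re}R=\omega(1-\lambda\cos\psi)-\kappa\cos\psi+\kappa h\rho P(1-\rho\cos\psi)\ge1-\lambda-\kappa^* .
$$

Also, $|R|$ is uniformly bounded, and $\omega_+-1\le|\omega-g|\le\omega_-+1$. So $|D|$ is uniformly bounded above and away from zero on the circle. Hence $|D/\Delta|$ stays there in a fixed compact subset of $(0,1)$. The function $D/\Delta$ has no zeros in the disk, so the maximum principle confines $\delta$ to a compact subset of $(0,1)$ as well. By (A4), $P$ stays in a compact subset of $(0,P_A)$.

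It follows that $\tau_+=\tau_-$ has a root at $\kappa^*$. By lemma 4 and the analytic implicit function theorem, the root $P(\kappa)$ exists and is analytic for $\kappa$ near $\kappa^*$. The same is true of $z_0$ and of the coefficients of (6).

Let $\kappa\uparrow\kappa^*$. For each $\omega\in[\omega_+,\omega_-]$, the limiting cubic has two roots of modulus at most one and a real root that is at least $\omega>1$. The last root is simple. For $\kappa$ near $\kappa^*$, it therefore continues to a positive root $y$ that is jointly analytic in $(\kappa,\omega)$.

For these $\kappa$, define $M=sy$, factor $M=\Delta\bar\Delta$, and put $g=\sqrt k\,z/\Delta$. Then $g$ is jointly analytic in $\kappa$ and in $z$ near the closed disk. For $\kappa<\kappa^*$ it is the equilibrium function. It therefore satisfies (A6), and it satisfies $g(z_0)=\omega(z_0)$ by (A5) and lemma 2. By analytic continuation, these identities hold on both sides of $\kappa^*$.

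By continuity, $|g|<\omega$ on the circle for $\kappa$ near $\kappa^*$. By Rouché's theorem, $z(\omega-g)$ has exactly one zero in the disk, which must be $z_0$. Thus $D=R/(\omega-g)$ is analytic on the closed disk, with $D(0)=1$. By (A6), $M=(1+\alpha\omega)D\bar D+s\omega$.

Put $F=(\ell-D)/(\kappa z)$ and $G=g/(\kappa z)$. The first two equations of (A3) hold by construction. The second gives $\gamma\delta=H(\mu)$. Together with $\gamma^2=H(\mu)H(1/\mu)>0$, this gives the third. By lemma 1, $F=\Phi(D)$.

So equilibrium filters exist throughout a neighborhood of $\kappa^*$, a contradiction. Hence $\kappa^*=1-\lambda$, and statement i follows.

*Statement iv.* Suppose first that $g$ is rational. The function $w=1/g$ satisfies

$$
w\,(kw^2-Vw+U)=s .
$$

Since $k$ is a nonzero constant, $w$ has no poles except at zero and infinity. It is therefore a polynomial in $z$ and $1/z$, and it divides $s$. So $\Delta=\sqrt k\,zw$ is a polynomial whose zeros are zeros of $s$ outside the circle. There is at most one such zero, counting multiplicity. Hence $M=\Delta\bar\Delta=O(z)$ as $z\to\infty$.

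Moreover, $g$ is either bounded at infinity or a positive multiple of $z$. In both cases, $(\omega-g)/\omega$ tends to a finite limit $a\ge1$, while $\bar g\to0$. By (A6) and (A2),

$$
\frac M{\omega^2}\to r_3\left(s_1+\frac\alpha a\right)>0 .
$$

This contradicts $M=O(z)$, so $g$ is not rational.

A reducible cubic has a rational root, which on the circle must coincide with $g$, $\bar g$, or $M/s$. The first two cases have been excluded. In the third, $\Delta=M/\bar\Delta$ is meromorphic on the whole sphere, so $g$ is again rational. Hence (6) is irreducible. Finally, $F$, $G$, and $D$ are invertible linear fractional transformations of $g$ with rational coefficients, so they have the same degree. Q.E.D.

### Proof of Proposition 3

For $0<|z|\le1$, the two roots of (6) other than $g(z)$ solve $y^2-By+k/(sg)=0$. The discriminant of this quadratic is $\Theta$. The discriminant of the cubic is $\Theta$ times a function analytic in the punctured disk.

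Since $s$ is constant, $U$ is quadratic in $\omega$, and $V$ is linear, the discriminant of the cubic is a polynomial in $\omega$ of degree at most six. It is nonzero by irreducibility. It vanishes at $\omega_+$ and $\omega_-$, where $g=\bar g$. The map $z\mapsto\omega$ takes the punctured open disk conformally onto the complement of $[\omega_+,\omega_-]$. So $\Theta$ has at most four zeros there. On the circle, $\Theta=(M/s-\bar g)^2\ne0$.

On $(0,1]$ we have $g>0$, so the two roots have a positive product. Both $B$ and $\Theta$ are positive at $z=1$. They are also positive near zero, where $B\sim q_4\omega^2/s$.

At the point of $(0,1)$ where $\omega=-1$, we have $q=0$, so $\omega$ is a root of the cubic. Both roots of the quadratic are then negative, and $B<0\le\Theta$. Hence $B$ vanishes somewhere on each side of this point, and $\Theta<0$ wherever it does. This locates four real zeros as claimed, with $z_4$ simple.

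The function $z^4\Theta/\prod_{j=1}^4(z-z_j)$ is analytic and zero-free on the closed disk. So $\sqrt\Theta$, taken positive at $z=1$, is single-valued off $[z_1,z_2]\cup[z_3,z_4]$ and is positive on $(0,z_1)$. Its limit from above is $i\sqrt{-\Theta}$ on $[z_3,z_4]$ and $-i\sqrt{-\Theta}$ on $[z_1,z_2]$.

The function $(B-\sqrt\Theta)/2$ equals $\bar g$ on the circle. It is bounded and analytic in the slit disk, and it tends to zero at the origin. Shrinking the contour in

$$
g_n=\frac1{2\pi i}\oint\bar g(z)\,z^{n-1}dz
$$

onto the two slits gives the formula. The density vanishes like a square root at $z_4$, so Laplace's method gives the asymptotic statement. Q.E.D.

### Proof of Proposition 4

As $\rho\uparrow1$, we have $\kappa\to1-\lambda$, $\omega_+\to1$, $H_+\to1$, and $R_+\to0$, uniformly in $P$. For any trial value of $P$, lemma 4 and its proof give

$$
(\omega_+-g_+)D_+=R_+,\qquad g_+^2[(1+\omega_+)D_+^2+s\omega_+]=k,\qquad 0<g_+<1,\qquad 0<D_+<1-\lambda .
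$$

Suppose that $k\to k_0$. Every limit point then satisfies $(1-g_+)D_+=0$ and $g_+^2(2D_+^2+s)=k_0$. Therefore

$$
g_+\to\min\{1,\sqrt{k_0/s}\},\qquad D_+^2\to\tfrac12\max\{k_0-s,0\}. \tag{A11}
$$

It follows that $\tau_--\tau_+$ converges at each fixed $P\in(0,\lim P_A)$. The slope bound in lemma 4 stays away from zero, so the limit function is strictly increasing. If the equilibrium $P$ had two limit points, that function would vanish between them. So $P$ converges, and so does $k$.

The displayed limits follow from (A11), together with $D(1)=1-\lambda-\kappa F(1)$ and $\omega_+F(1)+G(1)D(1)=H_+$.

By (A10), $\partial(\tau_--\tau_+)/\partial s=g_--g_+<0$. So $P$ increases with $s$ and $k$ decreases. Hence $k_\infty(s)$ is nonincreasing, and $k_\infty(s)-s$ is strictly decreasing. Also $k_\infty(s)\le(1-\lambda)^2$.

It remains to show that $k_\infty(s)>0$, since $k_\infty(s)-s$ is then positive for small $s$. By (A3), $\gamma\ge\delta=D(\mu)/\Delta(\mu)$. Because $F(\mu)\le P/(1-\mu)<1$, we have $D(\mu)>1-\mu$, and $\mu$ stays away from one when $h$ is fixed. By lemma 5 and (A6),

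$$
\Delta(\mu)^2\le M_-\le s\omega_-+\frac{q_-}{\omega_-^2},
$$

which stays bounded. So $\gamma$ is bounded away from zero. Q.E.D.

## References

Bernardi, Olivier; Bousquet-Mélou, Mireille; and Raschel, Kilian. "Counting Quadrant Walks via Tutte's Invariant Method." *Combinatorial Theory* 1 (2021).

Bousquet-Mélou, Mireille. "Walks in the Quarter Plane: Kreweras' Algebraic Model." *Ann. Appl. Probability* 15 (2005): 1451–91.

Chahrour, Ryan, and Jurado, Kyle. "Revisiting the Forecasts of Others." Manuscript, Cornell Univ. and Duke Univ., November 2024.

Futia, Carl A. "Rational Expectations in Stationary Linear Models." *Econometrica* 49 (1981): 171–92.

Huo, Zhen, and Takayama, Naoki. "Rational Expectations Models with Higher-Order Beliefs." *Rev. Econ. Studies*, accepted manuscript, 2024.

Kasa, Kenneth. "Forecasting the Forecasts of Others in the Frequency Domain." *Rev. Econ. Dynamics* 3 (2000): 726–56.

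Makarov, Igor, and Rytchkov, Oleg. "Forecasting the Forecasts of Others: Implications for Asset Pricing." *J. Econ. Theory* 147 (2012): 941–66.

Marcet, Albert, and Sargent, Thomas J. "Convergence of Least-Squares Learning in Environments with Hidden State Variables and Private Information." *J.P.E.* 97 (1989): 1306–22.

Pearlman, Joseph G., and Sargent, Thomas J. "Knowing the Forecasts of Others." *Rev. Econ. Dynamics* 8 (2005): 480–97.

Rondina, Giacomo, and Walker, Todd B. "Confounding Dynamics." *J. Econ. Theory* 196 (2021).

Sargent, Thomas J. "Equilibrium with Signal Extraction from Endogenous Variables." *J. Econ. Dynamics and Control* 15 (1991): 245–73.

Townsend, Robert M. "Forecasting the Forecasts of Others." *J.P.E.* 91 (1983): 546–88.

Vives, Xavier. "How Fast Do Rational Agents Learn?" *Rev. Econ. Studies* 60 (1993): 329–47.
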